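# Optimal scenario approximation for PDE constrained optimization under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the distribution in an elliptic control problem on a bounded domain in $\mathbb R^m$ by $n$ weighted scenarios. The error in objective and gradient is measured uniformly over a bounded set of $L^2$ controls. For the linear-quadratic tracking problem with bounded, uniformly elliptic random coefficients and bounded random sources, the best approximation has worst case error of exact order $n^{-1/2-1/m}$. No smoothness in the random parameter and no condition on its law or dimension are needed. Up to an arbitrarily small loss, the exponent persists for uniformly holomorphic functions of the control whose gradient sets have bounded Gaussian width. This covers nonconvex tracking problems for a cubic semilinear equation if $m\le3$. For $C^\infty$ integrands, no exponent above $1/2$ is possible in general.

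If the data of the linear-quadratic problem have Kolmogorov widths $O(n^{-t})$, scenarios can be selected from a larger sample without solving a PDE. For any $\beta\in(1/2,1/2+t)$ this gives mean errors $O(n^{-\beta})$ and, if the limiting variance is positive, asymptotically exact confidence intervals of that length.

## 1. Introduction

Every scenario in a sampled PDE constrained problem carries its own state and adjoint equation. It is therefore important to know how few scenarios suffice.

Römisch/Surowiec 23 measure the sampling error in two problem-based distances. They prove the Monte Carlo rate $n^{-1/2}$ and a central limit theorem for data with $k>d/2$ derivatives in a $d$-dimensional parameter. They point out that this rate is slow and that faster methods lack confidence intervals. The rate $n^{-1/2}$ for solutions of strongly convex problems needs no such smoothness (Milz 23), and sample size estimates exist for semilinear equations (Milz/Ulbrich 24). Quasi-Monte Carlo methods reach almost $n^{-1}$ for sufficiently summable affine expansions in independent uniform variables (Guth et al. 21). Best approximation in problem-based distances was proposed, for finite-dimensional programs, by Henrion/Römisch 22.

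We find the order of this best approximation in the elliptic case. The gain over Monte Carlo comes from the compact embedding $H_0^1\subset L^2$ and from analyticity in the *control*. The dependence on the random parameter may be merely measurable.

- For the linear-quadratic problem with bounded, uniformly elliptic data, every law can be approximated with error $O(n^{-1/2-1/m})$ (Theorem 1). This is $n^{-1}$ in two space dimensions and $n^{-5/6}$ in three. The order is sharp in the worst case, even for the optimal control itself (Theorem 4).
- Every smaller exponent is attained under the holomorphy and width conditions (H) and (G) below (Theorem 2). A cubic semilinear problem with $m\le3$ satisfies both. Holomorphy cannot be weakened to $C^\infty$ smoothness (Theorem 5).
- These constructions solve PDEs to select the scenarios. For the linear-quadratic problem, Theorem 3 avoids this and supplies confidence intervals, provided the data have algebraically decaying widths.

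The closest quadrature results concern Hilbert spaces. For the gradient at one fixed control, the bounds of Bach 17 give our order up to logarithms, with signed weights. The positive weight bound of Hayakawa/Oberhauser/Lyons 22 gives $n^{-1/m}$ there. We obtain positive weights, uniformity over the controls and, in the quadratic case, the exact order.

Our reduction step uses the walk of Lovett/Meka 15 and the repeated removal of light atoms, as in Talagrand 90 and Reis/Rothvoss 20. The main work lies in choosing the quantities which this step preserves.

## 2. PDE constrained optimization under uncertainty

Let $D\subset\mathbb R^m$ be a bounded Lipschitz domain, $H=L^2(D)$, and $V=H_0^1(D)$ with norm $\|\nabla\cdot\|_H$ and dual $(V^\star,\|\cdot\|_\star)$. Let $\Xi$ be a metric space and $\mathcal P(\Xi)$ its set of Borel probability measures. Define $A(\xi):V\to V^\star$ by
$$\langle A(\xi)u,v\rangle=\int_D b(x,\xi)\nabla u\cdot\nabla v\,dx .$$

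**Standing assumptions.** The matrix field $b$ is measurable. For all $\xi$, a.e. $x$ and all $y\in\mathbb R^m$,
$$y\cdot b(x,\xi)y\ge\gamma|y|^2,\qquad |b(x,\xi)y|\le L|y|,$$
where $\gamma>0$. The source $g:\Xi\to V^\star$ is Borel with $\|g(\xi)\|_\star\le L$. The target $\tilde u$ and the nonempty closed convex set $Z_{\rm ad}$ lie in the ball of radius $L$ in $H$, and $\alpha>0$.

For $\mathbb P\in\mathcal P(\Xi)$ we study
$$v(\mathbb P)=\inf\Big\{F_{\mathbb P}(z)=\int_\Xi f(z,\xi)\,d\mathbb P(\xi):z\in Z_{\rm ad}\Big\},\qquad f(z,\xi)=\Phi(z,\xi)+\frac\alpha2\|z\|_H^2 .$$
In the *linear-quadratic problem*,
$$\Phi(z,\xi)=\tfrac12\|A(\xi)^{-1}(z+g(\xi))-\tilde u\|_H^2, \tag{1}$$
and there is a unique minimizer $z(\mathbb P)$. In the *semilinear problem*, $m\le3$ and
$$\Phi(z,\xi)=\tfrac12\|u-\tilde u\|_H^2,\qquad A(\xi)u+\omega(\cdot,\xi)u^3=z+g(\xi), \tag{2}$$
with a measurable coefficient $0\le\omega\le L$.

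Throughout, $s=1/m$. The Dirichlet Laplacian on $D$ has $H$-orthonormal eigenfunctions $e_j$ with increasing eigenvalues $\lambda_j\ge cj^{2s}$. Constants $c,C>0$ may change from line to line. They never depend on $\mathbb P$ or on numbers of scenarios.

## 3. Metric distances and quantitative stability

The minimal information and derivative information distances are
$$d_{\rm mi}(\mathbb P,\mathbb Q)=\sup_{z\in Z_{\rm ad}}|F_{\mathbb P}(z)-F_{\mathbb Q}(z)|,\qquad d_{\rm di}(\mathbb P,\mathbb Q)=\sup_{z\in Z_{\rm ad}}\|F'_{\mathbb P}(z)-F'_{\mathbb Q}(z)\|_H .$$
We write $\Delta=d_{\rm mi}+d_{\rm di}$.

Convexity is not needed for $|v(\mathbb Q)-v(\mathbb P)|\le d_{\rm mi}(\mathbb P,\mathbb Q)$. Likewise, a stationary point $z$ for $\mathbb Q$ satisfies $F'_{\mathbb P}(z)(y-z)\ge-d_{\rm di}(\mathbb P,\mathbb Q)\|y-z\|_H$ for all $y\in Z_{\rm ad}$.

**Proposition 1** (Römisch/Surowiec 23). *For problem (1), $\|z(\mathbb Q)-z(\mathbb P)\|_H\le\frac8\alpha d_{\rm di}(\mathbb P,\mathbb Q)$.*

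The mean value theorem for $F_{\mathbb P}-F_{\mathbb Q}$ then gives
$$\big[F_{\mathbb P}(z(\mathbb Q))-v(\mathbb P)\big]+\big[F_{\mathbb Q}(z(\mathbb P))-v(\mathbb Q)\big]\le\tfrac8\alpha\, d_{\rm di}(\mathbb P,\mathbb Q)^2, \tag{3}$$
and both brackets are nonnegative.

## 4. Properties of the integrands

**The quadratic case.** On the Hilbert space $\mathbb R\times V^\star$ put
$$S(\xi)(\tau,z)=A(\xi)^{-1}(z+\tau g(\xi))-\tau\tilde u\in H,\qquad T(\xi)=S(\xi)^*S(\xi).$$
Then (1) equals $\frac12(T(\xi)(1,z),(1,z))$.

The embedding $V\subset H$ has singular values $\lambda_j^{-1/2}$. Up to a term of rank one, $S(\xi)$ factors through this embedding with a uniformly bounded factor. Hence the $j$th eigenvalue of $T(\xi)$ is at most $Cj^{-2s}$. We fix $p=2m$ and denote Schatten norms by $\|\cdot\|_p$, so that $\|T(\xi)\|_p\le C$.

Number the orthonormal basis $(1,0),(0,\lambda_1^{1/2}e_1),(0,\lambda_2^{1/2}e_2),\dots$ starting from $1$. For $a\ge0$ let $\Pi_a$ project onto the vectors with numbers $2^a,\dots,2^{a+1}-1$. Then $\|\Pi_a(\tau,z)\|\le C2^{-sa}(|\tau|+\|z\|_H)$. Evaluating the bilinear form of $T$ at $(1,z)$ and $(0,h)$ gives
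$$\Delta(\mathbb P,\mathbb Q)\le C\sum_{a\le a'}2^{-s(a+a')}\Big\|\int\Pi_aT\Pi_{a'}\,d(\mathbb P-\mathbb Q)\Big\|, \tag{4}$$
$$\Delta(\mathbb P,\mathbb Q)\le C\Big\|\int T\,d(\mathbb P-\mathbb Q)\Big\|_p . \tag{5}$$

**Holomorphic integrands.** Let $r,M>0$. Let $\Phi$ be real-valued, Borel in $\xi$, and defined for $z$ in the $r$-neighbourhood of $Z_{\rm ad}$ in $V^\star$.

**(H)** For all $z_0\in Z_{\rm ad}$ and $\xi\in\Xi$, the function $\Phi(\cdot,\xi)$ extends holomorphically to the ball of radius $r$ about $z_0$ in the complexification of $V^\star$, with modulus at most $M$.

**(G)** For each $\xi$ there is a seminorm $|\cdot|_\xi$ on $V^\star$ such that all these extensions satisfy $|D\Phi(z,\xi)h|\le|h|_\xi$ for $h\in V^\star$. Moreover, $\mathbb E|G|_\xi^2\le M^2$ for the standard Gaussian vector $G$ of every finite-dimensional subspace of $V^\star$.

Condition (G) bounds the Gaussian width of the set of gradients, a notion used in another context by Eldan 18.

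**Proposition 2.** *For $m\le3$, the integrand (2) satisfies (H) and (G), with $r$ and $M$ depending only on $D,\gamma,L$.*

*Proof.* We use $V\subset L^6(D)$ and suppress $\xi$. By strong monotonicity, the real state exists and is unique. It is measurable in $\xi$ as a limit of Galerkin solutions. The state $u_0$ belonging to $z_0\in Z_{\rm ad}$ satisfies $\|u_0\|_V\le C$, and $B=A+3\omega u_0^2$ has an inverse of norm at most $1/\gamma$.

For $u=u_0+w$ the state equation reads
$$w=B^{-1}(z-z_0-3\omega u_0w^2-\omega w^3).$$
For complex $z$ with $\|z-z_0\|_\star<r$, this is a contraction on a small complex ball, with $r$ independent of $z_0$ and $\xi$. We obtain a holomorphic solution with $\|u\|_V\le C$ and, after decreasing $r$, $\|(A+3\omega u^2)^{-1}\|\le2/\gamma$. The extension $\frac12\int_D(u-\tilde u)^2dx$ proves (H).

The adjoint state $\pi$ solves $(A^\top+3\omega u^2)\pi=u-\tilde u$, and $\|\pi\|_V\le C$. With $y=A^{-1}h$,
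$$D\Phi(z)h=\langle h,\pi\rangle=\int_Dyu\,dx-\int_Dy\tilde u\,dx-3\int_Dy\,\omega\,u^2\pi\,dx .$$
Hölder's inequality shows that $u$ and $u^2\pi$ are bounded in $W_0^{1,6/5}(D)$.

Every function $v$ in this space has the representation $v(x')=\int_D\Gamma(x'-x)\cdot\nabla v(x)\,dx$, where $\Gamma(x)=x/(|\mathbb S^{m-1}||x|^m)$. For $\rho\in\{1,\omega\}$ set
$$(I_\rho h)(x)=\int_D\Gamma(x'-x)\rho(x')y(x')\,dx'.$$
The functions $\Gamma(\cdot-x)$ are bounded in $L^{6/5}(D)$, so $|(I_\rho h)(x)|\le C\|h\|_\star$. Fubini's theorem and Hölder's inequality give
$$|D\Phi(z)h|\le C\big(|(y,\tilde u)_H|+\|I_1h\|_{L^6}+\|I_\omega h\|_{L^6}\big)=:|h|_\xi .$$
The variables $(A^{-1}G,\tilde u)_H$ and $(I_\rho G)(x)$ are centred Gaussian with uniformly bounded variances. Integrating sixth moments over $D$ proves (G). ∎

If $\Phi$ satisfies (H) and (G), so does $\exp(\lambda\Phi)$ for fixed $\lambda>0$. Thus Theorem 2 below also applies to the expectation which defines the entropic risk.

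**Expansion in blocks.** Li/Zhang 26, improving Cohen/DeVore 16, showed that holomorphic maps preserve algebraic decay of Kolmogorov widths up to an arbitrarily small loss in the exponent. The next lemma is a termwise form of this fact and is not claimed as new. We prove it because the individual terms are needed. For a word $\mathbf a=(a_1,\dots,a_j)$, write $|\mathbf a|=a_1+\dots+a_j$ and let $j$ denote its length.

**Lemma 1.** *Let $K$ be a bounded subset of a real Banach space. Let $Y_1\subset Y_2\subset\cdots$ be subspaces with $\dim Y_a\le2^a$ and $\operatorname{dist}(x,Y_a)\le C_02^{-ta}$ for $x\in K$. Let $r>0$ and $0<\delta<t/2$.*

*Then there are $a_0\ge1$, a Borel partition $K_1,\dots,K_J$ of $K$, points $x_\nu\in K_\nu$ and Borel maps $h_a:K\to Y_a$ such that*
$$x-x_\nu=\sum_{a\ge a_0}h_a(x)\quad(x\in K_\nu),\qquad\|h_a(x)\|\le\frac r{2e}2^{-(t-\delta)a},\qquad\sum_{\mathbf a}2^{-\delta|\mathbf a|}\le2 . \tag{6}$$
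*Here $\mathbf a$ runs over all words with letters $\ge a_0$, including the empty word. The numbers $a_0$ and $J$ are bounded in terms of $C_0,t,r,\delta$ and $\sup_K\|x\|$.*

*Let $\Psi$ be Banach space valued, holomorphic and bounded by $M$ on the complex ball of radius $r$ about $x_\nu$. Then the $j$-linear map $\Psi_j=D^j\Psi(x_\nu)/j!$ has norm at most $M(e/r)^j$, and*
$$\Psi(x)=\sum_{\mathbf a}\Psi_j[h_{a_1}(x),\dots,h_{a_j}(x)]\qquad(x\in K_\nu). \tag{7}$$
*The term with index $\mathbf a$ has norm at most $M2^{-j}2^{-(t-\delta)|\mathbf a|}$.*

*Proof.* The set $K$ is totally bounded, with covering numbers controlled by the stated quantities. Hence there are Borel maps $\pi_a:K\to Y_a$ with finitely many values and $\|x-\pi_a(x)\|\le2C_02^{-ta}$. Partition $K$ into sets of diameter at most $C_02^{-ta_0}$. On $K_\nu$ put
$$h_{a_0}(x)=\pi_{a_0}(x)-\pi_{a_0}(x_\nu),\qquad h_a(x)=(\pi_a-\pi_{a-1})(x)-(\pi_a-\pi_{a-1})(x_\nu)\quad(a>a_0).$$
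Then $\|h_a(x)\|\le C_12^{-ta}$ with $C_1$ independent of $a_0$. Choose $a_0$ so that $C_12^{-\delta a_0}\le r/(2e)$ and $\sum_{a\ge a_0}2^{-\delta a}\le\frac12$. This gives (6).

The bound on $\Psi_j$ follows from Cauchy's estimate and the polarization constant $j^j/j!\le e^j$. Inserting (6) into the Taylor series gives the absolutely convergent series (7). ∎

## 5. Scenario reduction

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^k$ and $\Pi_W$ the orthogonal projection onto a subspace $W$. We use the following classical facts (Ledoux/Talagrand 91; for (b), Tomczak-Jaegermann 74).

**Proposition 3.**

(a) *If centred Gaussian vectors satisfy $\operatorname{Cov}G_1\preceq\operatorname{Cov}G_2$, then $\mathbb Eq(G_1)\le\mathbb Eq(G_2)$ for every seminorm $q$.*

(b) *For $2\le p<\infty$, $\mathbb E\|\sum_i\zeta_iT_i\|_p\le C_p(\sum_i\|T_i\|_p^2)^{1/2}$.*

(c) *A multilinear form on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_j}$ with independent standard Gaussian coefficients has expected norm at most $\sum_l\sqrt{n_l}$ (a consequence of the Sudakov–Fernique inequality).*

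(d) *Let $G$ be standard Gaussian in a Euclidean space and $\rho$ a seminorm. The unit ball is covered by $\exp(C(\mathbb E\rho(G)/\varepsilon)^2)$ $\rho$-balls of radius $\varepsilon$ (dual Sudakov inequality).*

(e) *A separable centred Gaussian process $X$ that vanishes at one index satisfies $\mathbb E\sup|X|\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. Here $\mathcal N$ is the covering number in its $L^2$ metric (Dudley).*

**Lemma 2.** *Let $v_1,\dots,v_k$ have norm at most $R$ in a Euclidean space $E$, and let $\ell\in\mathbb N_0$. There are at most $\ell$ homogeneous linear equations on $\mathbb R^k$ with the following property. If they hold on $W$, then $\sum_i(\Pi_W\zeta)_iv_i$ has covariance at most $kR^2(\ell+1)^{-1}I$, and it vanishes if $\ell\ge\dim E$.*

*Proof.* Require orthogonality to the $\ell$ leading right singular vectors of $y\mapsto\sum y_iv_i$. The squared singular values sum to at most $kR^2$. ∎

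**Lemma 3.** *Let $W\subset\mathbb R^k$ have dimension at least $k/2$. There is a random vector $X\in W\cap[-1,1]^k$ with at least $k/16$ coordinates equal to $-1$, such that $\mathbb Eq(X)\le16\,\mathbb Eq(\Pi_W\zeta)$ for every seminorm $q$.*

*Proof.* Let $B$ be a Brownian motion in $\mathbb R^k$. Put $X_0=0$ and $dX_\tau=\Pi_{W_\tau}dB_\tau$. Here $W_\tau=\{x\in W:x_i=0\text{ for }i\in I_\tau\}$, and $I_\tau$ is the set of coordinates that have reached $\pm1$. This set changes at most $k$ times, so the process is defined successively between stopping times. It stays in $W\cap[-1,1]^k$. Since
$$k\ge\mathbb E|X_4|^2=\mathbb E\int_0^4\dim W_\tau\,d\tau\ge4\big(k/2-\mathbb E|I_4|\big),$$
we have $\mathbb E|I_4|\ge k/4$. So the event $|I_4|\ge k/8$ has probability at least $1/8$.

Let $B'$ be an independent Brownian motion. By Lévy's characterization, $X_4+\int_0^4(\Pi_W-\Pi_{W_\tau})dB'_\tau$ has the law of $2\Pi_W\zeta$. The added integral has mean zero given $B$. Jensen's inequality yields $\mathbb Eq(X_4)\le2\,\mathbb Eq(\Pi_W\zeta)$.

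Now condition on $|I_4|\ge k/8$. Take $X=\pm X_4$, with the sign that makes at least half of the coordinates in $I_4$ equal to $-1$. ∎

A *scheme* assigns to each tuple $(\xi_1,\dots,\xi_k)$, $k\in\mathbb N$, a subspace $W\subset\mathbb R^k$ of codimension at most $k/4$. We associate with it the random signed measure
$$\sigma_W=\sum_{i=1}^k(\Pi_W\zeta)_i\,\delta_{\xi_i}.$$

**Proposition 4.** *Given a scheme, a finitely supported probability measure $\mu$ and $n\ge8$, there is a random probability measure $\mathbb Q_n$ on at most $n$ atoms of $\mu$ with the following property. If $\beta>0$ and a seminorm $q$ on signed measures satisfy*
$$\mathbb Eq(\sigma_W)\le Rk^{1-\beta}\quad\text{for all $k$ and all tuples}, \tag{8}$$
*then $\mathbb Eq(\mathbb Q_n-\mu)\le C_\beta Rn^{-\beta}$. The construction does not depend on $q$.*

*Proof.* Suppose the current measure has $N>n$ atoms. Choose $k=\lceil N/2\rceil$ of them with weights $w_i\le2/N$, and let $W$ be their subspace. The space
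$$W'=\Big\{x:(w_ix_i)_i\in W,\ \sum_iw_ix_i=0\Big\}$$
has codimension at most $k/4+1\le k/2$. Take $X$ from Lemma 3 for $W'$ and replace $w_i$ by $w_i(1+X_i)$. The result is a probability measure with at most $31N/32$ atoms.

The Gaussian vector $(w_i(\Pi_{W'}\zeta)_i)_i$ lies in $W$ and has covariance at most $(2/N)^2I$, hence at most $(2/N)^2\Pi_W$. By Proposition 3(a), the conditional expectation of $q$ of the change is at most $32Rk^{1-\beta}/N\le C_\beta RN^{-\beta}$.

Repeat until at most $n$ atoms remain. Along each path, the numbers $N^{-\beta}$ grow geometrically and stay below $n^{-\beta}$. Their sum is at most $C_\beta n^{-\beta}$. ∎

## 6. Main results

**Theorem 1.** *Consider problem (1) under the standing assumptions. For every $\mathbb P\in\mathcal P(\Xi)$ and $n\in\mathbb N$ there is $\mathbb Q_n\in\mathcal P(\Xi)$ with at most $n$ atoms such that*
$$d_{\rm mi}(\mathbb P,\mathbb Q_n)+d_{\rm di}(\mathbb P,\mathbb Q_n)\le Cn^{-\frac12-\frac1m},$$
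*where $C$ depends only on $D,\gamma,L$. One measure serves for all $\alpha>0$ and all admissible sets $Z_{\rm ad}$. In particular,*
$$|v(\mathbb Q_n)-v(\mathbb P)|+\alpha\|z(\mathbb Q_n)-z(\mathbb P)\|_H\le Cn^{-\frac12-\frac1m},\qquad F_{\mathbb P}(z(\mathbb Q_n))-v(\mathbb P)\le\frac C\alpha n^{-1-\frac2m}.$$

*Proof.* As $\Delta$ is bounded, we may assume $n\ge8$. In view of (4), define
$$q(\sigma)=\sum_{a\le a'}2^{-s(a+a')}\Big\|\int\Pi_aT\Pi_{a'}\,d\sigma\Big\|.$$
For empirical measures $\mathbb P_N$, the finite-dimensional law of large numbers and dominated convergence give $\mathbb Eq(\mathbb P_N-\mathbb P)\to0$. So $\mathbb P$ is approximated arbitrarily well in $q$ by finitely supported measures. By Proposition 4, it suffices to find a scheme with $\mathbb Eq(\sigma_W)\le Ck^{1/2-s}$.

*The scheme.* Fix $\xi_1,\dots,\xi_k$. For each pair $a\le a'$ put
$$\eta=a+a'-\log_2k,\qquad\ell_{aa'}=\big\lfloor c_0k\,2^{-(a+|\eta|)/16}\big\rfloor .$$
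For a small absolute constant $c_0$ we have $\sum\ell_{aa'}\le k/4$.

If $\ell_{aa'}\ge2^{a+a'}$, impose the $2^{a+a'}$ equations $\sum_iy_i\Pi_aT(\xi_i)\Pi_{a'}=0$. Such a pair does not contribute to $q(\sigma_W)$. Call the other pairs active. They satisfy $c_02^{-(a+|\eta|)/16}<2^\eta$, and therefore
$$2^{|\eta|}\le C2^{a/15}\quad\text{if }\eta<0. \tag{9}$$

For an active pair write $T(\xi_i)=T_i'+T_i''$, where $T_i'$ consists of the $\lceil2^{a/4}\rceil$ leading terms of the spectral decomposition. The eigenvalue bound gives
$$\|T_i'\|_2\le C2^{a/8},\qquad\|T_i''\|_p\le C2^{-sa/4}.$$
Impose the $\ell_{aa'}$ equations of Lemma 2 for the matrices $\Pi_aT_i'\Pi_{a'}$, using the Hilbert–Schmidt norm. All these equations together define $W$.

*One block.* Let $E_{aa'}=\mathbb E\|\int\Pi_aT\Pi_{a'}\,d\sigma_W\|$ for an active pair. The part coming from the $T_i'$ has covariance at most $C2^{a/4+(a+|\eta|)/16}I$. By Proposition 3(a),(c), its expected norm is at most
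$$C2^{a/8+(a+|\eta|)/32}\,2^{a'/2}=C\sqrt k\;2^{-11a/32}\,2^{\eta/2+|\eta|/32}.$$
By Proposition 3(a),(b), the $T_i''$ contribute at most $C\sqrt k\,2^{-sa/4}$. The same argument for the whole operators $T(\xi_i)$ gives $E_{aa'}\le C\sqrt k$. With $\eta_+=\max\{\eta,0\}$, it follows that
$$E_{aa'}\le C\sqrt k\,\min\{1,2^{\eta_+-sa/4}\}.$$

*Summation.* We have $\mathbb Eq(\sigma_W)=k^{-s}\sum2^{-s\eta}E_{aa'}$, summed over active pairs. For fixed $a$, the values of $\eta$ are spaced by integers.

For $\eta\ge0$ use $\min\{1,x\}\le x^{s/2}$. The summand is then at most $C\sqrt k\,2^{-s\eta/2-s^2a/8}$, and these bounds sum to $C\sqrt k$.

For $\eta<0$ and fixed $a$, (9) bounds the sum over $a'$ by $C\sqrt k\,2^{sa/15-sa/4}$. These bounds also sum to $C\sqrt k$.

Thus $\mathbb Eq(\sigma_W)\le Ck^{1/2-s}$. Neither $q$ nor the scheme involves $\alpha$ or $Z_{\rm ad}$. The last assertions follow from Section 3. ∎

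**Theorem 2.** *Assume either*

(i) *(H), (G) and $0<\beta<\frac12+\frac1m$, or*

(ii) *(H) and $0<\beta<\min\{\frac12+\frac1m,\frac2m\}$.*

*Then for every $\mathbb P\in\mathcal P(\Xi)$ and $n\in\mathbb N$ there is $\mathbb Q_n\in\mathcal P(\Xi)$ with at most $n$ atoms such that*
$$d_{\rm mi}(\mathbb P,\mathbb Q_n)+d_{\rm di}(\mathbb P,\mathbb Q_n)\le Cn^{-\beta},$$
*where $C$ depends only on $D,L,r,M,\beta$. Case (i) applies to the semilinear problem (2).*

For $m\le2$ the two ranges of $\beta$ coincide, so (G) is not needed there.

*Proof.* Apply Lemma 1 to $K=Z_{\rm ad}\subset V^\star$, with $Y_a=\operatorname{span}\{e_1,\dots,e_{2^a}\}$, $t=s$ and $0<\delta<s/8$. Let $U_{\nu\mathbf a}(\xi)$ be the restriction of
$$M^{-1}(r/e)^jD^j\Phi(x_\nu,\xi)/j!$$
to $Y_{a_1}\times\dots\times Y_{a_j}$. It is a real multilinear form of norm at most one. It is Borel in $\xi$ as a limit of difference quotients. Put
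$$q(\sigma)=\sum_{\nu=1}^J\sum_{\mathbf a}2^{-(s-\delta)|\mathbf a|}\Big\|\int U_{\nu\mathbf a}\,d\sigma\Big\|.$$

By (7), $d_{\rm mi}(\mathbb P,\mathbb Q)\le Mq(\mathbb P-\mathbb Q)$. If $\|h\|_H\le1$, orthogonal projections give $h=\sum_{a\ge a_0}h_a'$ with $h_a'\in Y_a$ and $\|h_a'\|_\star\le C2^{-sa}$. Insert this into the differentiated Taylor series. Since $j2^{-j}\le1$, we get $d_{\rm di}(\mathbb P,\mathbb Q)\le Cq(\mathbb P-\mathbb Q)$. As in Theorem 1, it remains to verify (8).

*The scheme.* Let $\Lambda=k/(8J)$. We may assume $\Lambda\ge1$, since bounded $k$ only affects the constant. For each $(\nu,\mathbf a)$ impose the $\lfloor\Lambda2^{-\delta|\mathbf a|}\rfloor$ equations of Lemma 2 for the coefficient arrays of $U_{\nu\mathbf a}(\xi_i)$ in $V^\star$-orthonormal bases. By (6), there are at most $k/4$ equations.

Let $E_{\nu\mathbf a}=\mathbb E\|\int U_{\nu\mathbf a}\,d\sigma_W\|$. The arrays have $2^{|\mathbf a|}$ entries, so $E_{\nu\mathbf a}=0$ unless
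$$2^{(1+\delta)|\mathbf a|}>\Lambda. \tag{10}$$
Below we also use $j\le|\mathbf a|\le C2^{\delta|\mathbf a|}$.

*Case (i).* Apply the Cauchy and polarization estimates to $z\mapsto D\Phi(z,\xi)h$. By symmetry of the derivatives, for every slot $l$,
$$|U_{\nu\mathbf a}(\xi)[y_1,\dots,y_j]|\le\frac Cj\,|y_l|_\xi\prod_{l'\ne l}\|y_{l'}\|_\star .$$
Let $\rho(h)=(k^{-1}\sum_i|h|_{\xi_i}^2)^{1/2}$. Then $\mathbb E\rho(G)\le M$. Condition (G) for one-dimensional subspaces also gives $\rho(h)\le M\|h\|_\star$.

Consider the process $\sum_i\zeta_iU_{\nu\mathbf a}(\xi_i)[y_1,\dots,y_j]$ on the product of the unit balls. Changing one slot at a time shows that its $L^2$ metric is at most $C\sqrt k\max_l\rho(y_l-y_l')$. By Proposition 3(d) and a volume comparison, the logarithm of the $\rho$-covering number of the unit ball of $Y_a$ is at most
$$\min\{CM^2\varepsilon^{-2},\ 2^a\log(3M/\varepsilon)\}\qquad(0<\varepsilon\le M).$$
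Splitting at $\varepsilon=M2^{-a}$ shows that its square root has integral at most $CMa$. Product coverings and Proposition 3(a),(e) now give $E_{\nu\mathbf a}\le C|\mathbf a|\sqrt k$. By (6) and (10),
$$\mathbb Eq(\sigma_W)\le C\sqrt k\,\Lambda^{-(s-3\delta)/(1+\delta)}.$$
This proves (8) when $\delta$ is small enough.

*Case (ii).* Let $\bar a=\max_la_l$. Insert basis vectors in all slots except one of dimension $2^{\bar a}$. Each resulting functional has norm at most one. Hence the array of $U_{\nu\mathbf a}(\xi)$ has squared Euclidean norm at most $2^{|\mathbf a|-\bar a}$.

Lemma 2 bounds the covariance by $8J\,2^{(1+\delta)|\mathbf a|-\bar a}I$. Proposition 3(a),(c) and the triangle inequality give, respectively,
$$E_{\nu\mathbf a}\le Cj\,2^{(1+\delta)|\mathbf a|/2},\qquad E_{\nu\mathbf a}\le k .$$

For $m=1$, the first bound with (6) and (10) yields $\mathbb Eq(\sigma_W)\le C\Lambda^{-(1-7\delta)/(2+2\delta)}$.

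For $m\ge2$ put $\vartheta=2(s-3\delta)/(1+\delta)\in(0,1)$. A weighted geometric mean of the two bounds gives $E_{\nu\mathbf a}\le Cj\,k^{1-\vartheta}2^{(s-3\delta)|\mathbf a|}$. Hence $\mathbb Eq(\sigma_W)\le Ck^{1-\vartheta}$.

In both cases (8) follows for small $\delta$. ∎

**Selection without PDE solves.** We return to problem (1) and consider its data
$$\theta(\xi)=(b(\cdot,\xi),g(\xi))\in\mathcal X=L^\infty(D;\mathbb R^{m\times m})\times V^\star .$$

**(W)** There are $t,C_0>0$ such that for each $n\in\mathbb N$, all points of $\theta(\Xi)$ lie within distance $C_0n^{-t}$ of some subspace of $\mathcal X$ of dimension at most $n$.

This condition concerns only the range of the data, and not their law. It holds in the following two situations.

- If $b(\cdot,\xi)$ is bounded in $C^{0,\tau}(\overline D)$, $0<\tau\le1$, and $g$ is bounded in $H$, then $t=\tau/m$. Use piecewise constants for $b$ and the $e_j$ for $g$.
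- If $\Xi\subset\mathbb R^d$ is bounded and convex with nonempty interior, and the data have uniformly bounded continuous $\xi$-derivatives up to order $k$, then $t=k/d$. Use the span of the Taylor coefficients on a grid in $\Xi$.

Under the hypothesis $d<2k$ of Römisch/Surowiec 23, the next theorem therefore allows exponents $\beta>1$.

**Theorem 3.** *Consider problem (1) under the standing assumptions and (W). Let $\frac12<\beta<\frac12+t$, $n\ge8$ and $N=\lceil n^{2\beta}\rceil$. There is a randomized rule, using only the data $\theta(\xi_i)$ and the subspaces in (W), that turns $N$ independent draws from any $\mathbb P\in\mathcal P(\Xi)$ into a probability measure $\mathbb Q_n$ on at most $n$ of them, such that*
$$\mathbb E\Delta(\mathbb P,\mathbb Q_n)\le Cn^{-\beta},\qquad n^\beta\big(v(\mathbb Q_n)-v(\mathbb P)\big)\xrightarrow{d}\mathcal N(0,\varsigma^2),$$
*where $\varsigma^2=\operatorname{Var}_{\mathbb P}f(z(\mathbb P),\cdot)$. Moreover, $\varsigma_n^2=\operatorname{Var}_{\mathbb Q_n}f(z(\mathbb Q_n),\cdot)$ tends to $\varsigma^2$ in probability.*

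*If $\varsigma>0$ and $c_\kappa$ is the standard normal $(1-\kappa/2)$-quantile, then the interval*
$$v(\mathbb Q_n)\pm c_\kappa\,\varsigma_n\,n^{-\beta}$$
*contains $v(\mathbb P)$ with probability tending to $1-\kappa$.*

*Proof.* The operator $A$ is linear in $b$. A Neumann series shows that $A^{-1}$ is holomorphic and uniformly bounded on complex balls of a fixed radius $r$ about the points of $K=\theta(\Xi)$. The embedding $V\subset H$ belongs to the Schatten class of order $p$. Hence $T=S^\top S$ extends to these balls as a bounded holomorphic map into that class.

Let $Y_a$ be the sum of the subspaces in (W) for $n=1,2,4,\dots,2^{a-1}$. Apply Lemma 1 with $\delta$ so small that $t'=(t-2\delta)/(1+\delta)>\beta-\frac12$. The map $\theta$ is Borel, because its range is separable and its distance to each fixed point is measurable.

With $\theta_i=\theta(\xi_i)$ and $\Lambda=k/(8J)$, define $W$ by the equations
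$$\sum_{i=1}^ky_i\,\mathbf 1_{K_\nu}(\theta_i)\;h_{a_1}(\theta_i)\otimes\dots\otimes h_{a_j}(\theta_i)=0\qquad\big(1\le\nu\le J,\ 2^{(1+\delta)|\mathbf a|}\le\Lambda\big).$$
This is a localized form of moment matching (Høyland/Wallace 01). By (6), there are at most $J\Lambda\sum_{\mathbf a}2^{-\delta|\mathbf a|}\le k/4$ scalar equations. Let $\mathbb Q_n$ be the output of Proposition 4 for the empirical measure $\mu=\mathbb P_N$.

Let $\Psi$ be a scalar or Schatten class valued function on $K$ with holomorphic extensions to the above balls, bounded by $M$. Integration against $\sigma_W$ annihilates the terms of (7) with $2^{(1+\delta)|\mathbf a|}\le\Lambda$. The other terms have total norm at most $2M\Lambda^{-t'}$ at every point. Proposition 3(a),(b) gives $\mathbb E\|\int\Psi(\theta)\,d\sigma_W\|\le CMk^{1/2-t'}$. By Proposition 4,
$$\mathbb E\Big\|\int\Psi(\theta)\,d(\mathbb Q_n-\mathbb P_N)\Big\|\le CMn^{-1/2-t'}=o(n^{-\beta}). \tag{11}$$

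Symmetrization and Proposition 3(b) give $\mathbb E\|\int T\,d(\mathbb P_N-\mathbb P)\|_p\le CN^{-1/2}$. Together with (5) and (11), this proves the bound on $\mathbb E\Delta$.

Write $z^*=z(\mathbb P)$. By (3), $v(\mathbb Q_n)=F_{\mathbb Q_n}(z^*)+O_P(n^{-2\beta})$. By (11) for $f(z^*,\cdot)$, we have $F_{\mathbb Q_n}(z^*)=F_{\mathbb P_N}(z^*)+o_P(n^{-\beta})$. The classical central limit theorem now gives the limit law.

Finally, (11) also applies to $f(z^*,\cdot)^2$. So $\operatorname{Var}_{\mathbb Q_n}f(z^*,\cdot)\to\varsigma^2$ in probability. The integrand is bounded and Lipschitz on $Z_{\rm ad}$, uniformly in $\xi$, and $z(\mathbb Q_n)\to z^*$ in probability. Hence $\varsigma_n^2\to\varsigma^2$ in probability, and Slutsky's lemma gives the coverage. ∎

## 7. Illustrating examples

We show that the rate in Theorem 1 and the holomorphy in Theorem 2 cannot be improved in general. Let $D=(0,1)^m$, $\alpha=1$ and $\tilde u\equiv\frac12$. Let $Z_{\rm ad}$ be the box $\{|z|\le\frac34\text{ a.e.}\}$ or the unit ball of $H$, which contains it. For $m=2$, the box problem has the cost and constraints of the experiment in Römisch/Surowiec 23.

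**Coefficients with prescribed states.** Let $u_0\in V$ solve $-\operatorname{div}\nabla u_0=\frac12$. Comparison with $x_1(1-x_1)/4$ gives $0<u_0\le\frac1{16}$. Choose a closed cube $D_0\subset D$ on which $|\nabla u_0|\ge c_1>0$, and fix $0<\varepsilon<1$.

Let $\psi$ be Lipschitz, zero outside $D_0$, and such that $|\nabla\psi|\le\varepsilon c_1/6$. With $w=\nabla(u_0+\psi)$ and $y=-\nabla\psi$, set
$$b_\psi=I+\frac{yw^\top+wy^\top}{|w|^2}-\frac{(y\cdot w)\,ww^\top}{|w|^4}\quad\text{on }D_0,\qquad b_\psi=I\quad\text{elsewhere}.$$
This matrix is symmetric, $|b_\psi-I|\le3|y|/|w|\le\varepsilon$, and $b_\psi\nabla(u_0+\psi)=\nabla u_0$. The associated operator thus satisfies
$$(A_\psi^{-1}z,\tilde u)_H=(z,u_0+\psi)_H\qquad(z\in H). \tag{12}$$

Let $\phi_i$ be the orthonormal sine products on $D_0$, ordered by their Dirichlet eigenvalues and extended by zero. Then $|\phi_i|\le C$ and $|\nabla\phi_i|\le Ci^{1/m}$. For small $c_2>0$, all functions $\psi_i=c_2i^{-1/m}\phi_i$ are admissible above and satisfy $|\psi_i|\le\frac1{16}$.

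**Theorem 4.** *Let $\Xi=\mathbb N$ and $b(\cdot,i)=b_{\psi_i}$. Let $\mathbb P$ have probabilities $p_1\ge p_2\ge\cdots$. There is a deterministic source with $|g|\le\frac18$ such that every signed measure $\mathbb Q$ of mass one with at most $n$ atoms satisfies*
$$d_{\rm di}(\mathbb P,\mathbb Q)\ge c\Big(\sum_{i>n}p_i^2\,i^{-2/m}\Big)^{1/2}.$$
*The same bound holds for $d_{\rm mi}(\mathbb P,\mathbb Q)$ if $Z_{\rm ad}$ is the ball. It holds for $\|z(\mathbb Q)-z(\mathbb P)\|_H$ if $\mathbb Q$ is a probability measure.*

For the uniform law on $\{1,\dots,2n\}$, the bound is at least $cn^{-1/2-1/m}$. So Theorem 1 has the exact worst case order. Since $\omega=0$ is allowed, the limiting exponent for (2) is also optimal. The single law $p_i\propto1/(i\log^2(i+1))$ gives the lower bound $cn^{-1/2-1/m}\log^{-2}(n+1)$ for all $n$.

*Proof.* Put $z^*=u_0+\sum_ip_i\psi_i$ and $g=-z^*$. By (12),
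$$f(z^*+h,i)=\tfrac12\|A(i)^{-1}h\|_H^2-(h,u_0+\psi_i)_H+\tfrac12\|\tilde u\|_H^2+\tfrac12\|z^*+h\|_H^2 .$$
Hence $F_{\mathbb P}'(z^*)=0$ and $z(\mathbb P)=z^*$. For $\mathbb Q=\sum w_i\delta_i$,
$$R:=F_{\mathbb Q}'(z^*)=\sum_i(p_i-w_i)\psi_i .$$
At most $n$ weights are nonzero, so orthogonality gives $\|R\|_H^2\ge c_2^2\sum_{i>n}p_i^2i^{-2/m}$. Clearly $d_{\rm di}\ge\|R\|_H$.

For the ball and $R\ne0$, take $h=R/(2\|R\|_H)$. The values of the quadratic function $F_{\mathbb Q}-F_{\mathbb P}$ at the feasible points $z^*\pm h$ differ by $\|R\|_H$. So $d_{\rm mi}\ge\|R\|_H/2$.

If $\mathbb Q$ is a probability measure, then $|R|\le\frac18$, so $z^*-R\in Z_{\rm ad}$. The map
$$z\mapsto z-\operatorname{proj}_{Z_{\rm ad}}\big(z-F_{\mathbb Q}'(z)\big)$$
is Lipschitz with a constant independent of $\mathbb Q$. It vanishes at $z(\mathbb Q)$ and equals $R$ at $z^*$. Thus $\|R\|_H\le C\|z(\mathbb Q)-z^*\|_H$. ∎

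**A smooth cost without algebraic gain.** Let $Z_{\rm ad}$ be the unit ball and $\mathbb P$ the uniform product measure on $\Xi=[-1,1]^{\mathbb N}$. Take
$$b(\cdot,\xi)=b_{\psi(\xi)},\qquad\psi(\xi)=c_3\sum_i\xi_i\,i^{-3}\phi_i,$$
with $c_3>0$ small. Choose $h_0\ge0$ vanishing on $D_0$ with $\|h_0\|_H=\frac12$, and let $c_4=(h_0,u_0)_H>0$. Define
$$\Phi(z,\xi)=\chi\Big(\frac\pi{c_4}(A(\xi)^{-1}z,\tilde u)_H\Big),\qquad\chi(\tau)=\sum_{j\ge1}e^{-(\log j)^2}\cos(j\tau).$$
Each derivative of $\Phi(\cdot,\xi)$ is bounded on $V^\star$, uniformly in $\xi$.

**Theorem 5.** *For this integrand, every signed measure $\mathbb Q$ of mass one with at most $n$ atoms, $n\ge3$, satisfies*
$$d_{\rm mi}(\mathbb P,\mathbb Q)\ge c\,n^{-1/2}\exp\big(-C(\log\log n)^2\big).$$

*Proof.* Choose $d$ with $2n\le2^d<4n$. For $\kappa\in\mathbb Z^d$ let $E_\kappa(\xi)=\exp(\mathrm i\pi\sum_{i\le d}\kappa_i\xi_i)$. The matrix
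$$\Big(\int E_{\kappa-\kappa'}\,d\mathbb Q\Big)_{\kappa,\kappa'\in\{0,1\}^d}$$
has rank at most $n$, while the corresponding matrix for $\mathbb P$ is the identity. Their Frobenius distance is at least $\sqrt{2^d-n}\ge\sqrt n$. So some $\kappa\in\{-1,0,1\}^d$ satisfies
$$\Big|\int E_\kappa\,d(\mathbb Q-\mathbb P)\Big|\ge\frac1{4\sqrt n}.$$

Put $j=\lceil2c_4d^4/c_3\rceil$ and $z'=\frac{c_4}{c_3j}\sum_{i\le d}\kappa_ii^3\phi_i$. Then $\|z'\|_H\le\frac12$, so $z'+\tau h_0$ is feasible for $|\tau|\le1$. By (12), the argument of $\chi$ at this control is
$$\pi\tau+\tau_0+\frac\pi j\sum_{i\le d}\kappa_i\xi_i,$$
where $\tau_0$ does not depend on $\tau$ or $\xi$. The $j$th Fourier coefficient of $\tau\mapsto(F_{\mathbb Q}-F_{\mathbb P})(z'+\tau h_0)$ on $[-1,1]$ therefore has modulus
$$\tfrac12e^{-(\log j)^2}\Big|\int E_\kappa\,d(\mathbb Q-\mathbb P)\Big|.$$
This modulus is at most $d_{\rm mi}(\mathbb P,\mathbb Q)$, and $\log j\le C\log\log n$. ∎

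## 8. Conclusions and future work

- Under the standing assumptions, order $\varepsilon^{-2m/(m+2)}$ scenarios from $\Xi$ are sufficient, and in the worst case necessary, for accuracy $\varepsilon$ in problem (1). Monte Carlo sampling generally needs order $\varepsilon^{-2}$.
- Theorems 1 and 2 bound the size of the approximating problem and not the cost of constructing it. Theorem 3 solves PDEs for only $n$ scenarios, but it draws about $n^{2\beta}$ data samples. The constants in Theorems 2 and 3 may be large near the limiting exponent.
- We have not determined whether (G) is needed for the full exponent when $m\ge3$, or whether the limiting exponent is attained for the semilinear problem.
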